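# On the Minimax Error of Generalized Cepstral Estimation from an Incomplete Gaussian Record

Claude

*Autonomous unpublished manuscript*

**Abstract**—From one period of an $N$-periodic complex Gaussian process with bounded spectrum, the estimator of Zhu and Zorzi recovers the generalized cepstral coefficients of exponent $\alpha\in(0,1)$ with error $O(N^{-1/2})$, however rough the spectrum is. We show that this rate is lost when any fixed fraction of the samples is missing. For the best fixed sampling pattern and the best estimator, the worst-case error then has order $(\log N)^{-2\alpha}$. Consistency survives much longer. For processes with at most unit power and spectral peaks at most $\sqrt N$, the minimax error from $n$ samples at fixed times has order $\min\{1,N/(n\log^2N)\}^{\alpha}$, provided $n/N$ stays bounded away from one. Under the same bounds on power and peaks, uniformly consistent estimation is possible if and only if $n\log^2N/N\to\infty$. This threshold also holds for adaptive sampling, and for moving averages of order less than $N$.

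**Index Terms**—Generalized cepstral coefficients, missing data, minimax lower bound, restricted invertibility.

## I. Introduction

Many quantities of interest in signal processing and identification are nonlinear in the power spectral density $\Phi$ of a stationary process. Among them are the generalized cepstral coefficients [2]
$$
m_k=\int_{\mathbb T}e^{ik\theta}s_\alpha(\Phi(\theta))\frac{d\theta}{2\pi},\qquad s_\alpha(x)=\frac{x^\alpha-1}{\alpha},\tag{1}
$$
where $\mathbb T=[0,2\pi)$ and $0<\alpha<1$. The limit $s_0=\log$ gives the classical cepstrum.

Zhu and Zorzi [1] estimate (1) from $N$ consecutive samples, replacing $\Phi^\alpha$ by the $\alpha$-th power of the raw periodogram divided by $\Gamma(1+\alpha)$. A correction of this kind also appears in [3]. The method uses no smoothing. For an $N$-periodic Gaussian process, whose spectrum consists of $N$ unrelated numbers, the computations in [1, Sec. IV] show that it is unbiased for the discrete version of (1). They also give variance $O(1/N)$ when the spectrum is bounded. Thus one sample per unknown suffices for the parametric rate. We ask what can be done with fewer.

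Spectral analysis with missing samples is a classical subject, and it is known that random gaps act on the mean periodogram like added white noise [4], [5]. Covariances and linear spectral functionals of a given process are treated in [6]. Eldar, Li, Musco and Musco [7] show that estimating an arbitrary $N\times N$ Toeplitz covariance in operator norm requires reading order $N$ entries, even adaptively. Kong and Valiant [8] estimate the eigenvalue distribution of an unstructured covariance from fewer independent vectors than the dimension, with each vector fully observed. To our knowledge, the minimax error for (1) from one incomplete record has not been determined.

We prove upper and lower bounds for Gaussian processes with at most unit power whose expected periodogram lies in $[a,b]$, where $a\le1/2$ and $1\le b\le\sqrt N$. They have two main consequences.

1. Suppose a fixed fraction of the record is missing, at the most favorable fixed positions. The minimax error has order $(\log N)^{-2\alpha}$ when $a=0$. A positive floor $a$ improves it by a factor between $N^{-C\sqrt a}$ and $N^{-c\sqrt a}$. So the parametric rate fails for small fixed $a>0$, although $s_\alpha$ is then analytic on $[a,b]$.
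2. For $\log^2N\le b\le\sqrt N$, uniform consistency from $n$ samples is possible exactly when $n\gg N/\log^2N$. Adaptive sampling does not lower this threshold.

We follow the method of polynomial approximation and moment matching [9], [10], in a form close to that of Wu and Yang [11]. That method needs a source of noise, and our observations have none. The upper bound treats the leakage caused by the gaps as noise of a known level. The lower bound shows that no fixed pattern avoids this noise. By restricted invertibility [12], there is a large set of frequencies such that, on the observed times, a signal with no power at those frequencies contains a white noise.

Section II fixes the notation and Section III states the problem. Section IV constructs the estimator, and Section V proves the lower bound. Section VI treats adaptive sampling and moving averages. Section VII concludes.

## II. Review of the Spectral Components

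All processes are zero-mean, stationary and circular complex Gaussian. We write $c_t=\mathbb E\,y_{s+t}y_s^*=\int e^{it\theta}d\mu(\theta)$ and $\theta_\ell=2\pi\ell/N$ for $0\le\ell<N$. The variance of the spectral component $N^{-1/2}\sum_{t=0}^{N-1}y_te^{-it\theta_\ell}$ is
$$
\lambda_\ell=\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)c_te^{-it\theta_\ell}=\int F_N(\theta-\theta_\ell)\,d\mu(\theta),\tag{2}
$$
and $N^{-1}\sum_\ell\lambda_\ell=c_0$. Here $F_N(\theta)=\sin^2(N\theta/2)/(N\sin^2(\theta/2))$ is the Fejér kernel. It has mean one, satisfies $\sum_\ell F_N(\theta-\theta_\ell)=N$, and obeys
$$
F_N(\theta)\ge\frac{4N}{\pi^2}\quad(|\theta|\le\pi/N),\qquad F_N(\theta)\le\frac{\pi^2}{N\theta^2}\quad(|\theta|\le\pi).\tag{3}
$$
Let $J_\ell$ be the arc of length $2\pi/N$ centered at $\theta_\ell$.

The vectors $\mathbf f_\ell=(N^{-1/2}e^{it\theta_\ell})_{t=0}^{N-1}$ form an orthonormal basis. One period of an $N$-periodic process has covariance $\sum_\ell\lambda_\ell\mathbf f_\ell\mathbf f_\ell^*$, and all choices of $\lambda_\ell\ge0$ occur. Its spectral components are independent. This is Case 2 of [1, Sec. IV].

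Both bounds use the standard representation
$$
s_\alpha(x)=\kappa\int_0^\infty\Big(\frac1{1+u}-\frac1{x+u}\Big)u^\alpha\,du,\qquad\kappa=\frac{\sin\pi\alpha}{\pi\alpha}\in(0,1],\tag{4}
$$
which also holds for $\alpha=0$ and $x>0$, with $\kappa=1$.

## III. Problem Statement

**Definition 1.** The generalized cepstral coefficients at resolution $N$ are
$$
m_k^{(N)}=\frac1N\sum_{\ell=0}^{N-1}e^{ik\theta_\ell}s_\alpha(\lambda_\ell).
$$

For $|k|<N$ and $\alpha>0$, this is the expectation of the corrected estimator of [1] computed from the complete record. We return to the integrals (1) in Section VI.

**Assumption 1.** We have $0\le\alpha<1$, $0\le a\le1/2$, $1\le b\le\sqrt N$ and $1\le n\le N$. If $\alpha=0$, then $a>0$.

The letters $c,C,N_0$ denote positive constants that may change from line to line. They depend only on $\alpha$ when $\alpha>0$, and only on $a$ when $\alpha=0$.

Let $\mathcal G_N(a,b)$ be the class of processes with $c_0\le1$ and $a\le\lambda_\ell\le b$ for all $\ell$. Let $\mathcal P_N(a,b)$ be its $N$-periodic subclass. By (2) and the Cauchy–Schwarz inequality, $\mathcal G_N(0,\sqrt N)$ contains every process whose density satisfies $\int\Phi^2\,d\theta/2\pi\le1$.

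**Problem 1.** For $\mathcal C=\mathcal G_N(a,b)$ or $\mathcal P_N(a,b)$, find the order of
$$
\mathcal R=\min_{S}\ \inf_{\hat m}\ \sup_{\mathcal C}\ \big(\mathbb E|\hat m-m_k^{(N)}|^2\big)^{1/2},
$$
where $S\subset\{0,\dots,N-1\}$ has at most $n$ elements and $\hat m$ is a function of $(y_t)_{t\in S}$.

The answer is expressed through
$$
\tau=\frac Nn,\qquad B=\min\{b,\tau\},\qquad h=\log\frac{e\tau}B,\qquad\Delta=\min\Big\{1,\frac{Bh^2}{\log^2N}\Big\}.\tag{5}
$$
Since $B,h\ge1$, we have $\Delta\ge(\log N)^{-2}$ for $N\ge3$.

## IV. Estimation from an Incomplete Record

**Theorem 1.** *Under Assumption 1, for $N\ge N_0$ and every $k$, there are a pattern $S$ with $|S|\le n$ and an estimator based on $(y_t)_{t\in S}$ such that*
$$
\sup_{\mathcal G_N(a,b)}\big(\mathbb E|\hat m-m_k^{(N)}|^2\big)^{1/2}\le C\Delta^\alpha e^{-c\sqrt{a/\Delta}}.\tag{6}
$$

The proof occupies the rest of this section. Since $c_0\le1$, we have $|m_k^{(N)}|\le C$, so the zero estimator suffices when $\Delta\ge10^{-4}$. Assume that $\Delta<10^{-4}$. Then $\sqrt B\,h<(\log N)/100$. Also $\log\tau=h-1+\log B\le\sqrt B\,h$, and hence
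$$
h\le\frac{\log N}{100},\qquad\tau\le N^{1/100}.\tag{7}
$$
Set $\rho=1/(2\tau)$ and $\sigma=4\tau$.

### A. The sampling pattern

We first show that the covariance matrix $\Sigma$ of $(y_0,\dots,y_{N-1})$ satisfies
$$
\|\Sigma\|\le34b,\qquad\sum_{t=0}^{N-1}|c_t|^2=(\Sigma^2)_{00}\le\|\Sigma\|c_0\le34b.\tag{8}
$$
By (2) and (3), $\mu(J_\ell)\le\pi^2b/(4N)$. For a unit vector $\mathbf x$, we have $\mathbf x^*\Sigma\mathbf x=\int|f|^2d\mu$ with $f(\theta)=\sum_tx_t^*e^{it\theta}$. As in Gallagher's proof of the large sieve [13],
$$
\sum_\ell\sup_{J_\ell}|f|^2\le\frac N{2\pi}\int_{\mathbb T}|f|^2d\theta+2\int_{\mathbb T}|ff'|\,d\theta\le(1+4\pi)N.
$$
Multiplying the two bounds proves (8).

Put each $t\in\{0,\dots,N-1\}$ into $S$ independently with probability $\rho$, and let $r_t=\#\{s:s,s+t\in S\}$. One choice changes $r_t$ by at most two. By the bounded differences inequality [14] and a union bound, with probability at least $1-2/N$ we have
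$$
|r_0-\rho N|\le2\sqrt{N\log N},\qquad|r_t-\rho^2(N-|t|)|\le2\sqrt{N\log N}\quad(0<|t|<N).
$$
Fix such a set $S$. By (7), $n/4\le|S|\le n$ for large $N$. Define
$$
V_\ell=\frac1{\rho\sqrt N}\sum_{t\in S}y_te^{-it\theta_\ell},\qquad g=\frac{|S|}{\rho^2N}-1\in[0,\sigma-1].
$$
Expanding the square and comparing with (2) gives
$$
\mathbb E|V_\ell|^2=\lambda_\ell+gc_0+e_\ell,\qquad e_\ell=\sum_{0<|t|<N}\frac{r_t-\rho^2(N-|t|)}{\rho^2N}\,c_te^{-it\theta_\ell}.\tag{9}
$$
Note that $\sum_\ell e_\ell=0$. Apply Parseval's identity separately to the positive and negative lags, and use (8) with $b\le\sqrt N$. This yields
$$
\frac1N\sum_\ell|e_\ell|\le C\tau^2N^{-1/4}\sqrt{\log N}.\tag{10}
$$

### B. The correction function

The gaps shift the variances in (9), and a constant factor cannot undo a shift. The following function takes the place of the gamma correction.

**Lemma 1.** *Let $\xi$ be exponential with mean one. There is a continuously differentiable $\psi:[0,\infty)\to\mathbb R$ with $L:=\sup|\psi'|\le CN^{1/20}$ and*
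$$
\big|\mathbb E\,\psi((\lambda+\sigma)\xi)-s_\alpha(\lambda)\big|\le C\Delta^\alpha e^{-c\sqrt{a/\Delta}},\qquad a\le\lambda\le b.
$$

*Proof.* Write $X=(\lambda+\sigma)\xi$. For each $u>0$ we construct an estimator $\psi_u(X)$ of $1/(\lambda+u)$. Following (4), we then set
$$
\psi(x)=\kappa\int_0^\infty\Big(\frac1{1+u}-\psi_u(x)\Big)u^\alpha du.\tag{11}
$$

For $u>3\sigma/2$, take $\psi_u(x)=(u-\sigma)^{-1}e^{-x/(u-\sigma)}$. Then $\mathbb E\psi_u(X)=1/(\lambda+u)$ and $|\psi_u'|\le9/u^2$. The bracket in (11) is $O((\sigma+x)/u^2)$, so this part of the integral converges and can be interchanged with the expectation.

For $u\le3\sigma/2$, we use the variable $z=z(\lambda)=\sigma/(\lambda+2\sigma)$. The functions $\pi_j(x)=x^je^{-x}/j!$ satisfy $|\pi_j|,|\pi_j'|\le1$, and direct integration gives
$$
\mathbb E\,\pi_j(X/\sigma)=z(1-z)^j.\tag{12}
$$
Let $p=\lfloor\log N/(100h)\rfloor$, which is positive by (7). With $T_p$ the Chebyshev polynomial, define
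$$
T(z)=T_p\Big(1+\frac\sigma B\big(z-z(a)\big)\Big),\qquad z_u=z(-u)\in(1/2,2].
$$
For $\lambda\in[a,b]$ we have $0\le z(a)-z(\lambda)\le\min\{b/(4\sigma),1/2\}\le2B/\sigma$. Also $\sigma(z_u-z(a))\ge(a+u)/5$. Therefore
$$
|T(z(\lambda))|\le1,\qquad T(z_u)\ge T_p\Big(1+\frac{a+u}{5B}\Big)\ge1.\tag{13}
$$
Define real coefficients $q_j$, depending on $u$, by
$$
\frac{z_u}{\sigma T(z_u)}\cdot\frac{T(z_u)-T(z)}{z_u-z}=\sum_{j=0}^{p-1}q_j(1-z)^j,
$$
and let $\psi_u(x)=\sum_jq_j\pi_j(x/\sigma)$. Since $1/(\lambda+u)=zz_u/(\sigma(z_u-z))$, formula (12) gives
$$
\mathbb E\psi_u(X)=\frac1{\lambda+u}\Big(1-\frac{T(z(\lambda))}{T(z_u)}\Big).\tag{14}
$$

*The derivative.* For complex $w$ we have $|T_p(w)|\le(2|w|+1)^p$. Hence $|T|\le(27\tau/B)^p\le e^{4hp}$ on $|z-1|\le2$, and Cauchy's estimate gives $|T'|\le e^{4hp}$ on $|z-1|\le1$. The latter disc contains $z_u$, so a second use of Cauchy's estimate gives $|q_j|\le2e^{4hp}/\sigma$. Thus $\psi_u$ is bounded uniformly in $u\le3\sigma/2$, and $|\psi_u'|\le2pe^{4hp}/\sigma^2$. Integration over both ranges of $u$ gives $L\le Ce^{5hp}\le CN^{1/20}$.

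*The bias.* Put $\Delta_1=5B/p^2\le C\Delta$. We use $T_p(1+v)\ge1+p^2v$ for $v\ge0$, and $T_p(1+v)\ge\frac12e^{p\sqrt v}$ for $0\le v\le1$. The second bound follows from $\cosh\sqrt v\le1+v$. Since $T_p$ increases on $[1,\infty)$, (13) gives
$$
T(z_u)\ge T_p\Big(1+\frac a{5B}\Big)^{\frac{1-\alpha}2}T_p\Big(1+\frac u{5B}\Big)^{\frac{1+\alpha}2}\ge\frac12e^{\frac{1-\alpha}2\sqrt{a/\Delta_1}}\Big(1+\frac u{\Delta_1}\Big)^{\frac{1+\alpha}2}.
$$
By (4), (11), (13) and (14), the absolute bias is at most
$$
2e^{-\frac{1-\alpha}2\sqrt{a/\Delta_1}}\int_0^\infty\frac{u^\alpha}{a+u}\Big(1+\frac u{\Delta_1}\Big)^{-\frac{1+\alpha}2}du.
$$
For $\alpha>0$, the bound $u^\alpha/(a+u)\le u^{\alpha-1}$ shows that the integral is at most $C\Delta_1^\alpha$. For $\alpha=0$, it is bounded by a constant depending on $a$. ∎

### C. Mean and variance of the estimator

The leakage level $gc_0$ is unknown, so we raise it to the known level $\sigma$. Let $\hat c_0=|S|^{-1}\sum_{t\in S}|y_t|^2$. Let $\zeta_\ell$ be standard circular Gaussian variables, independent of each other and of the data. The estimator is
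$$
\hat m=\frac1N\sum_\ell e^{ik\theta_\ell}\psi(|Z_\ell|^2),\qquad Z_\ell=V_\ell+\sqrt{\sigma-g\min\{\hat c_0,1\}}\;\zeta_\ell.\tag{15}
$$
Averaging over the $\zeta_\ell$ removes the randomization without increasing the risk. Let $Z_\ell^\circ$ and $\hat m^\circ$ be defined in the same way, with $c_0$ in place of $\hat c_0$.

By (9), $|Z_\ell^\circ|^2$ is exponential with mean $\lambda_\ell+\sigma+e_\ell$. The map $v\mapsto\mathbb E\psi(v\xi)$ is $L$-Lipschitz, so Lemma 1 and (10) give
$$
|\mathbb E\hat m^\circ-m_k^{(N)}|\le C\Delta^\alpha e^{-c\sqrt{a/\Delta}}+CL\tau^2N^{-1/4}\sqrt{\log N}.\tag{16}
$$

The covariance of the Gaussian vector $(Z_\ell^\circ)$ has norm at most $\rho^{-2}\|\Sigma\|+\sigma\le C\tau^2\sqrt N$. Apply the Gaussian Poincaré inequality $\operatorname{var}f\le\|\operatorname{Cov}\|\,\mathbb E|\nabla f|^2$ [14] to the real and imaginary parts of $\hat m^\circ$. We obtain
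$$
\operatorname{var}\hat m^\circ\le C\tau^2\sqrt N\,\frac{L^2}{N^2}\sum_\ell\mathbb E|Z_\ell^\circ|^2\le CL^2\tau^3N^{-1/2}.\tag{17}
$$

It remains to compare $\hat m$ with $\hat m^\circ$. The radicands in $Z_\ell$ and $Z_\ell^\circ$ lie in $[1,\sigma]$, so
$$
\big||Z_\ell|^2-|Z_\ell^\circ|^2\big|\le\sigma|\hat c_0-c_0|\,|\zeta_\ell|\big(|V_\ell|+\sqrt\sigma|\zeta_\ell|\big).
$$
The variable $\hat c_0-c_0$ has variance at most $\|\Sigma\|/|S|\le C\tau N^{-1/2}$. It is a weighted sum of independent centered exponentials, so its fourth moment is at most nine times its squared variance. Also $N^{-1}\sum_\ell\mathbb E|V_\ell|^2\le\sigma$. The Minkowski and Hölder inequalities now give
$$
\big(\mathbb E|\hat m-\hat m^\circ|^2\big)^{1/2}\le CL\tau^2N^{-1/4}.\tag{18}
$$

By (7) and Lemma 1, the terms involving $L$ in (16)–(18) contribute at most $CN^{-1/6}$ to the root mean-square error. Since $\Delta\ge(\log N)^{-2}$, we have $\Delta^\alpha e^{-c\sqrt{a/\Delta}}\ge N^{-c}(\log N)^{-2}$. Taking $c\le1/8$ absorbs these terms and proves Theorem 1. ∎

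## V. A Lower Bound for Every Fixed Pattern

**Theorem 2.** *Under Assumption 1, let $n<N$, $\varepsilon=1-n/N$ and $N\ge N_0$. For every $k$, every pattern $S$ with $|S|\le n$, and every estimator based on $(y_t)_{t\in S}$,*
$$
\sup_{\mathcal P_N(a,b)}\mathbb E|\hat m-m_k^{(N)}|\ge c\,\varepsilon\,(\varepsilon\Delta)^\alpha e^{-C\sqrt{a/(\varepsilon\Delta)}}.\tag{19}
$$

Substituting (5) into the two theorems gives the following answer to Problem 1.

**Corollary 1.** *Under Assumption 1, let $\alpha>0$, $N\ge N_0$ and $n\le(1-\varepsilon_0)N$ for a fixed $\varepsilon_0>0$. For either class in Problem 1, up to factors depending only on $\alpha$ and $\varepsilon_0$,*
$$
\mathcal R\asymp\min\Big\{1,\frac N{n\log^2N}\Big\}^\alpha\qquad\text{if }a=0,\ \log^2N\le b\le\sqrt N,
$$
$$
\mathcal R\asymp\Big(\frac{\log(eN/n)}{\log N}\Big)^{2\alpha}\qquad\text{if }a=0,\ b=1.
$$
*If also $n\ge\varepsilon_0N$, then for all admissible $a$ and $b$, with constants depending on $\alpha$ and $\varepsilon_0$,*
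$$
c\,(\log N)^{-2\alpha}N^{-C\sqrt a}\le\mathcal R\le C\,(\log N)^{-2\alpha}N^{-c\sqrt a}.
$$

**Example 1.** Take $\alpha=1/2$, the exponent used in [1] for a cascade of two identical systems, and the class $\mathcal P_N(0,1)$. The complete record gives error $O(N^{-1/2})$. The best fixed choice of 99% of the samples gives error of order $1/\log N$. By (19), a fixed pattern can retain the rate $N^{-1/2}$ only if it omits $O((N\log N)^{2/3})$ samples.

To prove Theorem 2, we construct two random spectra whose cepstral coefficients differ on average but whose samples have almost the same law.

### A. Two distributions with matching moments

**Lemma 2.** *For every integer $p\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,p^2]$ with equal moments up to order $p$ and means at most $32$, such that*
$$
\int s_\alpha(v+\delta x)\,d(\nu_1-\nu_0)(x)\ge c\,\delta^\alpha e^{-13\sqrt{v/\delta}}\tag{20}
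$$
*for all $\delta>0$ and $v\ge0$ (with $v>0$ if $\alpha=0$).*

*Proof.* Let $\mathcal X=\{1/3,1/2\}\cup\{j^2:1\le j\le p\}$ and $W(u)=\prod_{x\in\mathcal X}(1+u/x)$. Partial fractions give a signed measure $\omega$ on $\{0\}\cup\mathcal X$ with
$$
\frac1{uW(u)}=\int\frac{d\omega(x)}{x+u},\qquad\omega\{0\}=1,\qquad\omega\{x\}=-\prod_{x'\in\mathcal X\setminus\{x\}}\Big(1-\frac x{x'}\Big)^{-1}.\tag{21}
$$
The left side is $O(u^{-p-3})$ at infinity, so the moments of $\omega$ of orders $0,\dots,p$ vanish.

We have
$$
\prod_{1\le i\le p,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(p-j)!\,(p+j)!}{2\,(p!)^2}\ge\frac12,\qquad(2j^2-1)(3j^2-1)\ge2j^4.
$$
Hence $|\omega\{j^2\}|\le j^{-4}$. The inequality $\prod_j(1-x/j^2)\ge1-\pi^2x/6$, valid for $0\le x\le1$, gives $|\omega\{1/2\}|\le12$ and $|\omega\{1/3\}|\le7$. It follows that $\int(1+x)\,d|\omega|\le32$.

The positive and negative parts of $\omega$ therefore have a common mass $w\in[1,32]$. Set $\nu_0=\omega^+/w$ and $\nu_1=\omega^-/w$. By (4) and (21), the left side of (20) equals
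$$
\frac\kappa w\int_0^\infty\frac{u^\alpha\,du}{(v+u)\,W((v+u)/\delta)}.
$$
Euler's product for $\sinh$ and the inequality $1+x^2\le e^x$ for $x\ge0$ give $W(t)\le e^{7\sqrt t}$. Restricting the integral to $v+\delta\le u\le2(v+\delta)$ bounds it below by $\frac13\delta^\alpha e^{-7\sqrt{3(1+v/\delta)}}$. This proves (20). ∎

### B. Indistinguishability

The next lemma allows *adaptive schemes*, in which each sampling time may depend on the earlier observations and on an independent random seed. Given a noise level $\eta\in(0,1]$, we now set
$$
p=\Big\lceil\frac{3\log N}h\Big\rceil,\qquad\delta=\eta\min\Big\{\frac1{256},\frac B{6p^2}\Big\}.
$$
Since $h\le2\log N$, we have $p\le5(\log N)/h$. Therefore
$$
\delta\ge c\eta\Delta,\qquad\delta p^2\le b/6,\qquad32\delta\le1/8.\tag{22}
$$
For a set $A$ of at most $N$ indices, let $\mathbb E_i$ denote expectation when the variables $x_\ell$, $\ell\in A$, are independent with law $\nu_i$.

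**Lemma 3.** *Suppose that each $x\in[0,p^2]^A$ is assigned a process and a target $m(x)$ with $|m(x)|\le\sqrt N$. Suppose that on a set $I$ of at least $n$ times the process has covariance*
$$
\mathbf K+\delta\sum_{\ell\in A}x_\ell\mathbf K_\ell,
$$
*where $\mathbf K\succeq\eta\,\mathrm{Id}$ and each $\mathbf K_\ell\succeq0$ has diagonal entries $1/N$. For $N\ge N_0$, every adaptive scheme reading $n$ samples in $I$ satisfies*
$$
\sup_{x:\ \delta\sum x_\ell\le N/2}\mathbb E\big[|\hat m-m(x)|\,\big|\,x\big]\ge\frac12|\mathbb E_1m-\mathbb E_0m|-5N^{-3/2}.\tag{23}
$$

*Proof.* We first show that the two laws of the seed and observations are within $3N^{-2}$ in total variation. Change the laws of the $x_\ell$ from $\nu_0$ to $\nu_1$ one at a time. By convexity, it suffices to bound the effect of one change by $3N^{-3}$ when the seed and all other coordinates are fixed.

We may assume that the scheme reads $n$ distinct times. The ordered vector $\mathbf y\in\mathbb C^n$ of observed values determines those times. Partitioning $\mathbb C^n$ according to the sequence of times shows that, given $x_\ell=z$, the density of $\mathbf y$ is
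$$
\phi_z(\mathbf y)=\frac{\exp\big(-\mathbf y^*(\Sigma_0+z\Sigma_1)^{-1}\mathbf y\big)}{\pi^n\det(\Sigma_0+z\Sigma_1)}.
$$
Here $\Sigma_0\succeq\eta\,\mathrm{Id}$, $\Sigma_1\succeq0$ and $\operatorname{tr}\Sigma_1=\delta/\tau$. These matrices depend on $\mathbf y$ through the times, but they do not depend on $z$. The same formula gives a probability density for every $z\ge0$.

Put $r=\eta\tau/(2\delta)$. The eigenvalues $\gamma_j\ge0$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ satisfy $r\sum_j\gamma_j\le1/2$. After simultaneous diagonalization, the dependence of $\phi_z(\mathbf y)$ on $z$ takes the form
$$
\prod_j(1+z\gamma_j)^{-1}\exp\Big(-\frac{|\tilde y_j|^2}{1+z\gamma_j}\Big).
$$
This is holomorphic for $|z|<2r$. On $|z|=r$ we have $\operatorname{Re}\,(1+z\gamma_j)^{-1}\ge(1+r\gamma_j)^{-1}$, so
$$
|\phi_z(\mathbf y)|\le\phi_r(\mathbf y)\prod_j\frac{1+r\gamma_j}{1-r\gamma_j}\le3\phi_r(\mathbf y).
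$$
The last step uses the superadditivity of $\log\frac{1+t}{1-t}$ on $[0,1)$.

By Cauchy's estimate, the coefficient of $z^j$ in $\phi_z$ has $L^1(\mathbb C^n)$ norm at most $3r^{-j}$. The terms with $j\le p$ cancel between the two mixtures. Since $p^2/r\le B/(3\tau)\le e^{-h}$, the total variation distance is at most
$$
\frac32\sum_{j>p}(p^2/r)^j\le3e^{-hp}\le3N^{-3},
$$
as required.

Under either prior, $\delta N^{-1}\sum x_\ell$ has mean at most $1/8$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-N/p^4}\le N^{-2}$. Project $\hat m$ onto the disc of radius $\sqrt N$, which cannot increase its error. If $R$ is the left side of (23), then
$$
|\mathbb E_i\hat m-\mathbb E_im|\le R+2N^{-3/2}\quad(i=0,1),\qquad|\mathbb E_1\hat m-\mathbb E_0\hat m|\le6N^{-3/2}.
$$
The triangle inequality gives (23). ∎

### C. Proof of Theorem 2

Lemma 3 needs a white component. Adding white noise to the process would raise the spectral floor and shrink the gap (20). We instead obtain the noise from other frequencies, using the following result.

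*Restricted invertibility* (Bourgain and Tzafriri [12, Thm. 1.2]). *There is an absolute constant $\beta\in(0,1)$ with the following property. If a complex $N\times N$ matrix $\mathbf T$ has unit columns, then there is a set $A_0$ of at least $\beta N/\|\mathbf T\|^2$ indices such that $\|\mathbf T\mathbf v\|^2\ge\beta\|\mathbf v\|^2$ for all $\mathbf v$ supported in $A_0$.*

Enlarge $S$ so that $|S|=n$. Let the $\ell$-th column of $\mathbf T$ be $\varepsilon^{-1/2}\mathbf f_\ell$, with the entries in $S$ set to zero. The columns have unit norm and $\|\mathbf T\|^2=1/\varepsilon$. We obtain a set $A_0$ with $|A_0|\ge\beta\varepsilon N$, such that every vector spanned by the $\mathbf f_\ell$, $\ell\in A_0$, has at least a fraction $\beta\varepsilon$ of its energy outside $S$.

Choose $A\subset A_0$ with $|A|\ge|A_0|/3$ so that the numbers $e^{ik\theta_\ell}$, $\ell\in A$, lie in one arc of length $2\pi/3$. Then
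$$
\Big|\frac1N\sum_{\ell\in A}e^{ik\theta_\ell}\Big|\ge\frac{\beta\varepsilon}6.\tag{24}
$$
Let $\mathbf u_\ell$ be the restriction of $\mathbf f_\ell$ to $S$. The energy bound says that $\|\sum_{\ell\in A}\mathbf u_\ell\mathbf u_\ell^*\|\le1-\beta\varepsilon$. The sum over all $\ell$ is the identity, so
$$
\sum_{\ell\notin A}\mathbf u_\ell\mathbf u_\ell^*\succeq\beta\varepsilon\,\mathrm{Id}.\tag{25}
$$

Take $\eta=\beta\varepsilon/2$, and consider the periodic processes with
$$
\lambda_\ell=a+\delta x_\ell\quad(\ell\in A),\qquad\lambda_\ell=\tfrac12\quad(\ell\notin A).
$$
By (22), all $\lambda_\ell$ lie in $[a,b]$, so $|m_k^{(N)}|\le\sqrt N$ for large $N$. The process belongs to $\mathcal P_N(a,b)$ whenever $\delta\sum x_\ell\le N/2$. By (25), Lemma 3 applies with $I=S$ and $\mathbf K_\ell=\mathbf u_\ell\mathbf u_\ell^*$. Write $R$ for the left side of (19). Then (20), (23) and (24) give
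$$
R\ge c\,\varepsilon\,\delta^\alpha e^{-13\sqrt{a/\delta}}-5N^{-3/2}.\tag{26}
$$

To remove the last term, compare the spectrum $\lambda_\ell\equiv1/2$ with the one in which $\lambda_0$ is changed to $1$. The targets differ by at least $1/(2N)$. The laws of the complete records have total variation distance $1/4$, which is the distance between exponentials with means $1/2$ and $1$. The two mean absolute errors therefore sum to at least $3/(8N)$, and $R\ge3/(16N)$.

Hence $5N^{-3/2}\le R$ for large $N$. Since $\delta\ge c\varepsilon\Delta$ by (22), inequality (26) implies (19). ∎

*Remark 1.* The proof uses only that the $\mathbf f_\ell$ form an orthonormal basis with entries of modulus $N^{-1/2}$, and that the weights $e^{ik\theta_\ell}$ have modulus one. Theorem 2 therefore also holds for periodic Gaussian fields in any dimension, with $N$ the number of sites in one period.

## VI. Extension to Adaptive Sampling and Moving Averages

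Let $\mathcal M_N(a,b)$ be the class of processes with $c_0\le1$, with $c_t=0$ for $|t|\ge N$, and with spectral density $a\le\Phi\le b$. These are moving averages of order less than $N$. Their samples may be taken anywhere in $\mathbb Z$.

**Theorem 3.** *Fix $\alpha$, $a$ and $k$, and let $n$ and $b$ depend on $N$ subject to Assumption 1. Consider estimating $m_k^{(N)}$ on $\mathcal P_N(a,b)$, or the integral $m_k$ in (1) on $\mathcal M_N(a,b)$. In both problems, as $N\to\infty$:*

1. *If $\Delta\to0$, there are fixed patterns of at most $n$ samples and estimators whose worst-case mean-square error tends to zero.*
2. *If $\Delta\not\to0$, no sequence of adaptive schemes using $n$ samples has worst-case mean absolute error tending to zero.*

*For $\log^2N\le b\le\sqrt N$, the condition $\Delta\to0$ means $n\log^2N/N\to\infty$.*

*Proof of 1.* The periodic case follows from Theorem 1. For moving averages, fix an integer $M$ and apply that theorem to a record of length $MN$. The new value of $\Delta$ is at most $M(1+\log M)^2\Delta$, so $m_k^{(MN)}$ can be estimated uniformly consistently.

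Let $\|\cdot\|_1$ be the norm of $L^1(d\theta/2\pi)$. Bernstein's inequality gives $\|\Phi'\|_1\le N$. For $\Psi=F_{MN}*\Phi$, we then have
$$
\|\Psi-\Phi\|_1\le\int_{-\pi}^{\pi}F_{MN}(\theta)\min\{2,N|\theta|\}\frac{d\theta}{2\pi}\le CM^{-1/2},
$$
as one sees by splitting at $|\theta|=1/(N\sqrt M)$ and using (3).

The variances at resolution $MN$ are the grid values of $\Psi$. Since $\|\Psi'\|_1\le N$, the step function they define is within $2\pi/M$ of $\Psi$ in $L^1$. The function $s_\alpha$ is $\alpha$-Hölder if $\alpha>0$, and Lipschitz on $[a,\infty)$ if $\alpha=0$. Replacing $e^{ik\theta}$ by its grid values costs at most $C|k|/(MN)$. Thus $m_k^{(MN)}-m_k\to0$ as $M\to\infty$, uniformly in $N$ and in the process. Letting $M$ grow slowly enough with $N$ proves the claim.

*Proof of 2.* Take $\eta=1/2$. By (22), we may pass to a subsequence on which $\delta$ is bounded away from zero.

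In the periodic case, choose a set $A$ of at least $N/3$ indices whose weights $e^{ik\theta_\ell}$ lie in an arc of length $2\pi/3$. Put $\lambda_\ell=1/2+\delta x_\ell$ on $A$ and $\lambda_\ell=1/2$ elsewhere. Lemma 3 applies with $I=\{0,\dots,N-1\}$ and $\mathbf K=\frac12\mathrm{Id}$, since samples at other times only repeat these values. By (20), the right side of (23) stays bounded away from zero.

For moving averages, let $A=\{\ell:\cos k\theta_\ell\ge1/2\}$, so that $|A|\ge N/4$ for large $N$. Define
$$
\Phi(\theta)=\frac12+\delta\sum_{\ell\in A}x_\ell Q_\ell(\theta),\qquad Q_\ell(\theta)=\frac1NF_N(\theta-\theta_\ell).
$$
Each $Q_\ell$ has degree less than $N$ and mean $1/N$, and their sum over all $\ell$ is one. Hence $1/2\le\Phi\le b$, and the process belongs to $\mathcal M_N(a,b)$ whenever $\delta\sum x_\ell\le N/2$. Lemma 3 applies with $I=\mathbb Z$.

It remains to separate the means of $m_k$. Put
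$$
D(\theta)=\mathbb E_1s_\alpha(\Phi(\theta))-\mathbb E_0s_\alpha(\Phi(\theta)).
$$
Change the laws of the $x_\ell$ one at a time. Conditional on the other coordinates, apply (20) with $\delta Q_\ell(\theta)$ in place of $\delta$, and with $v$ equal to the remaining terms of $\Phi(\theta)$. Every change contributes a nonnegative amount, so $D\ge0$.

If $\theta\in J_\ell$ with $\ell\in A$, then $Q_\ell(\theta)\ge1/3$ by (3). By (22) and Markov's inequality, $v\le1$ with probability at least $3/4$. The change at $\ell$ alone gives $D(\theta)\ge c\delta^\alpha e^{-C/\sqrt\delta}$. For large $N$, these arcs cover at least a quarter of the circle, and $\cos k\theta\ge1/4$ on them.

If $\cos k\theta<0$, then $\theta$ is at distance at least $1/(2|k|)$ from every $\theta_\ell$ with $\ell\in A$. By (3), $\sum_{\ell\in A}Q_\ell(\theta)\le Ck^2/N$. Since $s_\alpha$ is 2-Lipschitz on $[1/2,\infty)$, we get $D(\theta)\le Ck^2/N$ there. Consequently,
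$$
\operatorname{Re}(\mathbb E_1m_k-\mathbb E_0m_k)=\int_{\mathbb T}D(\theta)\cos k\theta\,\frac{d\theta}{2\pi}\ge c\delta^\alpha e^{-C/\sqrt\delta}-\frac{Ck^2}N.
$$
This stays bounded away from zero, and (23) completes the proof. ∎

*Remark 2.* The samples must be spread out. The densities $3/4$ and $3/4+\frac14\cos((N-1)\theta)$ give the same law to any $N-1$ consecutive samples. By strict concavity of $s_\alpha$, their coefficients $m_0$ differ by a positive constant independent of $N$.

## VII. Conclusions

For rough periodic spectra, the parametric rate of the estimator in [1] needs an almost complete record. When a fixed fraction of the samples is omitted at fixed positions and the spectrum may approach zero, the best possible error is logarithmic. Consistency needs far less. With at most unit power and spectral peaks at most $\sqrt N$, the threshold is $N/\log^2N$ samples, for periodic processes and moving averages alike, whether or not the sampling is adaptive.

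Three quantitative questions remain open. Theorems 1 and 2 do not match when the missing fraction tends to zero. For $a>0$, they determine the constant in the exponential only up to a factor. For randomized or adaptive patterns, we have found the consistency threshold but not the exact rate.
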